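# SHORT PROOFS OF WEAK AND STRONG CONVERGENCE THEOREMS FOR GENERALIZED HYBRID MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hojo and Takahashi proved a weak mean convergence theorem and a strong convergence theorem for a generalized hybrid self-mapping, with a fixed point, of a closed convex subset of a real Hilbert space. We give short, self-contained proofs of both under the original hypotheses. The proofs share one telescoping lemma and rest on the fact that a difference of two squared distances is an affine function. For the same mappings, the lemma also yields strong convergence of Halpern's original iteration under Wittmann's conditions on the coefficients.

*Mathematics Subject Classification.* 47H25, 47H09, 47J25.

*Key words and phrases.* Generalized hybrid mapping, fixed point, nonlinear ergodic theorem, Halpern iteration.

## 1 Introduction

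Consider a self-mapping $T$ of a nonempty closed convex subset $C$ of a real Hilbert space $H$, and write $F(T)$ for its fixed point set. Two classical ways of approximating a fixed point are due to Baillon [6] and to Wittmann [19], the latter for an iteration introduced by Halpern [8].

**Theorem 1.1** (Baillon). *If $T$ is nonexpansive and has a fixed point, then the means $\frac1n\sum_{k=0}^{n-1}T^kx$ have a weak limit in $F(T)$ for every $x\in C$.*

**Theorem 1.2** (Wittmann). *Suppose that $T$ is nonexpansive and has a fixed point, and that $\{\alpha_n\}\subset[0,1]$ satisfies*

$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad \sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.1}$$

*Then the iterates $x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n$ have a strong limit in $F(T)$ for every $x_1\in C$.*

Following Kocourek, Takahashi and Yao [10], we call $T$ *generalized hybrid* if, for some real $\alpha$ and $\beta$,

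$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2 \tag{1.2}$$

for all $x,y\in C$. The pairs $(\alpha,\beta)=(1,0)$, $(2,1)$ and $(\frac32,\frac12)$ give the nonexpansive, nonspreading and hybrid mappings. Extending work of Akatsuka, Aoyama and Takahashi [1] and of Kurokawa and Takahashi [11], Hojo and Takahashi [9] proved two main theorems for this class. They appear below as Theorems 3.1 and 4.1, with the same numbers as in [9].

The proofs in [9] expand (1.2) into inner products, once for each theorem. For the weak theorem this produces a long chain of error terms. The limit is then identified in two further steps: the lemma of Takahashi and Toyoda [17] shows that the projections of the iterates onto $F(T)$ converge, and an average of the variational inequalities for these projections shows that the means have the same limit. The treatments of $\lambda$-hybrid mappings by Aoyama, Iemoto, Kohsaka and Takahashi [3] and, more recently, by Aoyama and Toyoda [5] also use an expansion and a separate convergence result for the projections.

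This paper simplifies the argument in two places.

1. We never expand (1.2). After regrouping, it bounds an affine function by a difference $g(x)-g(Tx)$. This telescopes along an orbit, and a perturbation of the orbit is controlled by a Lipschitz constant of $g$. One short lemma thus replaces both computations in [9].
2. A single inequality, (3.1), shows that the projections converge, that the means converge weakly, and that the limits agree. Neither the Takahashi–Toyoda lemma nor the variational inequality is needed.

The proofs use no Banach limits and quote nothing from fixed point theory. In particular, a product estimate takes the place of the lemma on real sequences from [4] that is used in [9].

Several underlying ideas are classical. Telescoping and then testing at a weak cluster point is the method of Takahashi [16], followed in [9, 10, 11]. Cancellation of the quadratic term under averaging is familiar from proofs of Theorem 1.1; see [13, Theorem 42]. Comparing limiting distances to two fixed points goes back to Opial [12] and, for means, to Brézis and Browder [7]. The iteration in Theorem 4.1 comes from Shimizu and Takahashi [14], and our proof of that theorem keeps the outline of [9, 11].

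Finally, Hojo and Takahashi ask at the end of [9] whether a theorem of Halpern's type holds for generalized hybrid mappings. Theorem 4.2 gives an affirmative answer under (1.1) and $F(T)\ne\emptyset$. It is a further application of our lemma and is not used for the two main theorems.

## 2 Preliminaries

By a weak cluster point of a sequence we mean the weak limit of a subsequence. We use the following standard facts about $H$: bounded sequences have weak cluster points, the norm is weakly lower semicontinuous, and a nonempty closed convex set is weakly closed and contains a unique nearest point to each point of $H$. We also use the identity

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.1}$$

For fixed $a,b\in H$, the function

$$h(w)=\|w-a\|^2-\|w-b\|^2=2\langle w,b-a\rangle+\|a\|^2-\|b\|^2 \tag{2.2}$$

is affine and weakly continuous. In particular, it commutes with taking averages. Note that $h(b)=\|b-a\|^2$.

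In the rest of this section, $C\subset H$ is nonempty, closed and convex, and $T:C\to C$ satisfies (1.2) and has a fixed point. For $y\in C$ put

$$g_y(w)=\alpha\|w-Ty\|^2-\beta\|w-y\|^2 .$$

This function is bounded and Lipschitz on every ball. Moving terms across (1.2) turns it into

$$\|x-Ty\|^2-\|x-y\|^2\le g_y(x)-g_y(Tx)\qquad(x,y\in C). \tag{2.3}$$

The right side vanishes when $x$ is a fixed point, so

$$\|Ty-q\|\le\|y-q\|\qquad(y\in C,\ q\in F(T)). \tag{2.4}$$

Conversely, a point $q\in C$ that satisfies this inequality for all $y\in C$ is fixed, as $y=q$ shows. For each $y$, the inequality defines a closed convex set of points $q$, by (2.2). Hence $F(T)$ is closed and convex, and the nearest point projection $P$ of $H$ onto $F(T)$ is defined.

**Lemma 2.1.** *Let $\{y_{n,k}:n\ge1,\ 1\le k\le n+1\}$ be a bounded family in $C$ such that*

$$\delta_n=\frac1n\sum_{k=1}^n\|y_{n,k+1}-Ty_{n,k}\|\to0 .$$

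*Then every weak cluster point of $z_n=\frac1n\sum_{k=1}^ny_{n,k}$ belongs to $F(T)$. Consequently,*

$$\liminf_{n\to\infty}\|u-z_n\|\ge\|u-Pu\|\qquad(u\in H). \tag{2.5}$$

*Proof.* Let $v$ be a weak cluster point of $\{z_n\}$. Then $v\in C$. Put $h(w)=\|w-Tv\|^2-\|w-v\|^2$. By (2.4), all the points $y_{n,k}$ and $Ty_{n,k}$ lie in one ball. Let $L$ be a Lipschitz constant of $g_v$ on this ball. Averaging (2.3), and then replacing $Ty_{n,k}$ by $y_{n,k+1}$, gives

$$h(z_n)\le\frac1n\sum_{k=1}^n\bigl(g_v(y_{n,k})-g_v(Ty_{n,k})\bigr)\le\frac{g_v(y_{n,1})-g_v(y_{n,n+1})}{n}+L\delta_n .$$

The right side tends to $0$, so $\|v-Tv\|^2=h(v)\le0$.

For (2.5), take a subsequence that realizes the lower limit and converges weakly, say to $v\in F(T)$. The lower limit is then at least $\|u-v\|\ge\|u-Pu\|$. □

## 3 Weak Convergence Theorem

Lemma 2.1 used (2.2) for the pair of points $Tv$ and $v$. The first main theorem follows by using it again for $Px_m$ and $v$.

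**Theorem 3.1** (Hojo and Takahashi [9]). *Suppose that $C$ is a nonempty closed convex subset of a real Hilbert space $H$, that $T:C\to C$ is generalized hybrid with $F(T)\neq\emptyset$, and that $P$ is the metric projection onto $F(T)$. Given $x_1=x\in C$ and $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$, put*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad z_n=\frac1n\sum_{k=1}^nx_k .$$

*Then $\{Px_n\}$ converges strongly to a point of $F(T)$, and $\{z_n\}$ converges weakly to the same point. In particular, $\frac1n\sum_{k=0}^{n-1}T^kx$ converges weakly to $\lim_nPT^nx$.*

*Proof.* By (2.4), $\|x_n-q\|$ is nonincreasing for each $q\in F(T)$. Hence $\{x_n\}$, $\{Tx_n\}$ and $\{z_n\}$ are bounded, and

$$\|x_{n+1}-Tx_n\|=\alpha_n\|x_n-Tx_n\|\to0 .$$

Let $v$ be any weak cluster point of $\{z_n\}$. Lemma 2.1 with $y_{n,k}=x_k$ gives $v\in F(T)$, so $\|x_n-v\|^2$ decreases to a limit $r$.

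Fix $m$ and put $h(w)=\|w-Px_m\|^2-\|w-v\|^2$. For $k\ge m$,

$$\|x_k-Px_m\|\le\|x_m-Px_m\|\le\|x_m-v\|,$$

and so $h(x_k)\le\|x_m-v\|^2-r$. Since $h(z_n)=\frac1n\sum_{k=1}^nh(x_k)$, it follows that

$$\|v-Px_m\|^2=h(v)\le\limsup_{n\to\infty}h(z_n)\le\|x_m-v\|^2-r. \tag{3.1}$$

Letting $m\to\infty$, we get $Px_m\to v$. Thus $\lim_mPx_m$ exists and is the only weak cluster point of the bounded sequence $\{z_n\}$, which therefore converges weakly to it. The last assertion is the case $\alpha_n\equiv0$. □

The choices $(\alpha,\beta)=(1,0)$ and $(2,1)$ give the results of [1] and [11] recorded in [9, Theorems 3.2 and 3.3].

## 4 Strong Convergence Theorem

For the second main theorem we apply Lemma 2.1 to exact orbits whose starting points vary with $n$.

**Theorem 4.1** (Hojo and Takahashi [9]). *Suppose that $C$ is a nonempty closed convex subset of a real Hilbert space $H$, that $T:C\to C$ is generalized hybrid with $F(T)\neq\emptyset$, and that $P$ is the metric projection onto $F(T)$. Given $u,x_1\in C$ and $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, put*

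$$z_n=\frac1n\sum_{k=0}^{n-1}T^kx_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)z_n .$$

*Then $x_n\to Pu$ and $z_n\to Pu$ strongly.*

*Proof.* Put $p=Pu$ and $s_n=\|x_n-p\|^2$. By (2.4), $\|T^kx_n-p\|\le\|x_n-p\|$ for all $k$, and so $\|z_n-p\|^2\le s_n$. By induction on $n$, all the points $T^kx_n$ lie within distance $\max\{\|u-p\|,\|x_1-p\|\}$ of $p$. Thus Lemma 2.1 applies to $y_{n,k}=T^{k-1}x_n$, with $\delta_n=0$. By (2.1),

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\bigl[\|u-p\|^2-(1-\alpha_n)\|u-z_n\|^2\bigr]. \tag{4.1}$$

Let $\varepsilon>0$. By (2.5) and $\alpha_n\to0$, there is $N$ such that the bracket is at most $\varepsilon$ for all $n\ge N$. For these $n$,

$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)\le\dots\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k). \tag{4.2}$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_ns_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $\|z_n-p\|^2\le s_n\to0$. □

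The case $(\alpha,\beta)=(2,1)$ is the theorem of [11] recorded in [9, Theorem 4.2]. This completes the proofs of the results of [9].

We turn to the question left open there, which we read as asking for Theorem 1.2 with $T$ generalized hybrid. Takahashi, Wong and Yao [18] proved convergence when $T$ is replaced in the iteration by $\beta_nI+(1-\beta_n)T$ with $\liminf_n\beta_n(1-\beta_n)>0$; see also [2, Corollary 4.2]. We are not aware of an earlier proof for $T$ itself. Bounds on block averages like (4.3) below were used for nonexpansive mappings by Shioji and Takahashi [15].

**Theorem 4.2.** *Let $C$, $T$ and $P$ be as in Theorem 4.1, and let $\{\alpha_n\}\subset[0,1]$ satisfy (1.1). For any $u,x_1\in C$, the sequence defined by*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$

*converges strongly to $Pu$.*

*Proof.* Put $p=Pu$ and $s_n=\|x_n-p\|^2$. As before, $\{x_n\}$ and $\{Tx_n\}$ are bounded, so $x_{n+1}-Tx_n=\alpha_n(u-Tx_n)\to0$. By (2.1) and (2.4), we have $s_{n+1}-s_n\le\alpha_n(\gamma_n-s_n)$, where

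$$\gamma_n=\|u-p\|^2-(1-\alpha_n)\|u-Tx_n\|^2=\|u-p\|^2-\|u-x_{n+1}\|^2+o(1).$$

Let $\varepsilon>0$. We claim that, for some $N$,

$$\frac1N\sum_{k=0}^{N-1}\gamma_{m+k}\le\varepsilon\qquad\text{for all }m\ge N. \tag{4.3}$$

Otherwise, for each $n$ there is $m_n\ge n$ with $\frac1n\sum_{k=0}^{n-1}\gamma_{m_n+k}>\varepsilon$. Lemma 2.1 applies to $y_{n,k}=x_{m_n+k}$. By convexity of the squared norm, the means $z_n$ of this family satisfy

$$\varepsilon<\|u-p\|^2-\|u-z_n\|^2+o(1),$$

which contradicts (2.5). This proves the claim.

The sequence $b_n=\frac1N\sum_{k=0}^{N-1}(N-1-k)\gamma_{n+k}$ is bounded, say $|b_n|\le B$, and

$$\gamma_n+b_{n+1}-b_n=\frac1N\sum_{k=0}^{N-1}\gamma_{n+k}\le\varepsilon\qquad(n\ge N).$$

Put $t_n=s_n+\alpha_nb_n+B\sum_{k\ge n}|\alpha_{k+1}-\alpha_k|$. By (1.1), $t_n-s_n\to0$. Hence, for all large $n$,

$$t_{n+1}-t_n\le s_{n+1}-s_n+\alpha_n(b_{n+1}-b_n)\le\alpha_n(\varepsilon-s_n)\le\alpha_n(2\varepsilon-t_n).$$

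That is, $t_{n+1}-2\varepsilon\le(1-\alpha_n)(t_n-2\varepsilon)$. Iterating as in (4.2) gives $\limsup_ns_n=\limsup_nt_n\le2\varepsilon$. Therefore $s_n\to0$. □

**Remark.** Theorem 3.1 remains true if $\alpha_n\to0$ is weakened to $\limsup_n\alpha_n<1$. Its proof used $\alpha_n\to0$ only to obtain $\alpha_n\|x_n-Tx_n\|\to0$. Under the weaker condition this still holds, because (2.1) and (2.4) give, for $q\in F(T)$,

$$\alpha_n(1-\alpha_n)\|x_n-Tx_n\|^2\le\|x_n-q\|^2-\|x_{n+1}-q\|^2\to0 .$$
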